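# Control of Active Brownian Particles: Exact shortcuts between different traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-dependent potential can bring a passive colloid to a new equilibrium in a finite time. For an Active Brownian Particle the task is harder, because a potential does not see the orientation, and the known exact protocols connect steady states of one and the same harmonic trap. We consider a particle with translational and rotational noise in a periodic box of any dimension $d\ge2$. We prove that a smooth potential $U(x,t)$ and a uniform activity $\lambda(t)\ge0$ can bring any steady state exactly onto a prescribed active steady state, in any prescribed time. The final trap must be Gevrey regular and at most quadratic on some open set. This covers harmonic traps of any stiffness cut off at large distance, as well as channels and sedimentation cells with soft walls. If a longer duration is accepted, an arbitrarily weak correction to the step protocol suffices. The proof uses the third-order response to standing-wave pulses and requires no formula for the steady state.

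*Introduction —* Confined bacteria and self-propelled colloids settle into steady states that carry currents and are not of Boltzmann form [1]. Their speed can be tuned by light [2] and their confinement by external fields, so it is natural to ask how to move them from one such state to another. Spontaneous relaxation completes this task only asymptotically. Protocols that complete it in a finite time are known as swift state-to-state transformations (SST) [3,4].

For an overdamped passive particle, the existence of SST is elementary: one chooses a path of densities and solves the Fokker–Planck equation for the potential. This recipe fails for an active particle. Its state is a function of position and orientation, whereas the potential depends on position alone.

Baldovin, Guéry-Odelin and Trizac [5] found exact SST for a two-dimensional Active Brownian Particle (ABP) in a harmonic trap, by deforming its explicitly known stationary density. Their end states differ in activity but share the same stiffness. Among the problems they left open are the connection of different stiffnesses and the three-dimensional case, for instance under a homogeneous force. Frim and DeWeese [6] treated one-dimensional run-and-tumble particles, again at equal stiffness. Other results concern harmonically trapped active Ornstein–Uhlenbeck particles, which are described by a few moments [7,8], expansions for slow driving or weak activity [9–11], and numerical searches [12]. In control theory, local exact controllability of the Fokker–Planck equation is known when the applied force may depend on all the state variables [13]. That freedom is absent here.

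In this Letter we show that exact SST for an ABP exist for a wide class of traps in a periodic box, once the shape of the potential may vary during the process. The controls are smooth and deterministic, involve no feedback, and exert no torque. They nevertheless match the entire joint law of position and orientation, at any positive final activity.

*Model —* The position $x$ lies in the box $\mathbb T=\mathbb R^d/b\mathbb Z^d$, with $d\ge2$ and arbitrary side $b$. The orientation $e$ lies on the unit sphere $S$. In units where both diffusivities equal one,
$$dx=[\lambda(t)e-\nabla U(x,t)]\,dt+\sqrt2\,dW,$$
and $e$ is an independent diffusion generated by the spherical Laplacian $\Delta_S$. The density on $\Omega=\mathbb T\times S$ obeys
$$\partial_tP=\Delta P+\Delta_SP-\nabla\cdot[(\lambda e-\nabla U)P],\tag{1}$$
where $\nabla$ and $\Delta$ act on $x$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

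For constant smooth controls, Eq. (1) has a unique steady state. It is smooth and positive, and it attracts all probability densities exponentially fast. We call a density *isotropic* if its orientation marginal $\int_{\mathbb T}P\,dx$ is uniform. This marginal solves the heat equation on $S$ whatever the controls. Hence isotropy is preserved, and all steady states are isotropic.

The target is the steady state $P_f$ of parameters $(U_f,\lambda_f)$. We make the following assumption throughout.

**(H)** *The activity $\lambda_f$ is positive. The potential $U_f$ is Gevrey regular, meaning that its Fourier coefficients satisfy $|\widehat U_f(k)|\le Ce^{-|k|^{2\delta}}$ for some $0<\delta\le1/2$. On some open ball $\omega\subset\mathbb T$, however small, $U_f$ is a polynomial of degree at most two.*

Gevrey classes contain cutoff functions. Thus (H) allows a trap that is exactly harmonic, possibly anisotropic, on as large a region as desired. It also allows a flat or linear potential between soft walls.

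*Swift state-to-state transformations —* A *protocol* is a pair of $C^\infty$ functions $U(x,t)$ and $\lambda(t)\ge0$, defined for $t\ge0$. It *connects $P_0$ to $P_f$ in time $t_f$* if it equals $(U_f,\lambda_f)$ for $t\ge t_f$ and the solution of (1) starting from $P_0$ satisfies $P(t_f)=P_f$.

**Theorem 1.** *Assume (H), and let $t_f>0$. A probability density $P_0$ can be connected to $P_f$ in time $t_f$ if and only if it is isotropic. The protocol can be chosen to coincide near $t=0$ with any given smooth $U_i$ and any $\lambda_i\ge0$.*

In particular, every steady state can be connected to $P_f$. Short durations may call for large controls. The exact arrival itself does not, as the next result shows. Its $C^p$ norms include both space and time derivatives.

**Theorem 2.** *Assume (H). There is a constant $C$ and, for each integer $p\ge1$, a number $\epsilon_p>0$ with the following property. Every isotropic $P_0$ with $0<\epsilon=\|P_0-P_f\|\le\epsilon_p$ can be connected to $P_f$ with*
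$$t_f\le C\Big(\log\frac1\epsilon\Big)^{-1/3},\qquad \|U-U_f\|_{C^p}+\|\lambda-\lambda_f\|_{C^p}\le\epsilon^{3/10}.$$
*The protocol equals $(U_f,\lambda_f)$ near $t=0$.*

To apply this under experimental bounds, start from any isotropic state, switch to $(U_f,\lambda_f)$, and wait until Theorem 2 applies. For every sufficiently small $\varsigma>0$, a correction of $C^p$ size at most $\varsigma$ to the step protocol then completes the relaxation exactly, in a total time $O(\log(1/\varsigma))$.

*Controlled protocols —* Linear response cannot prove Theorem 2. Take $U_f=0$ and the transverse polarization $(\zeta\cdot e)\cos(k\cdot x)$, with $\zeta\perp k$. By reflection symmetry, this observable has no first-order response to any variation of $U$ or $\lambda$.

We use instead protocols of the form
$$U=[1+\mu(t)]U_f-\Phi(x,t),\qquad\lambda=[1+\mu(t)]\lambda_f,\tag{2}$$
where $\Phi$ is a sum of brief standing waves of short wavelength. The first three orders of the response play different roles.

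At first order the waves leave almost no trace, because diffusion erases the ripples they create.

At second order each wave interacts with itself and heats the particle. This effect is larger than the one we want, and reversing the wave does not reverse it. We cancel it with further, finer waves and with the modulation $\mu$. The underlying mechanism is that a slow ripple lowers both diffusivity and mobility [14], while $\mu$ restores the drift, so that their combination cools.

At third order, three waves whose wavevectors nearly add up to zero have an effect at large scales. Between the pulses the particle swims through the ripples, so this effect depends on the orientation. We show that it reaches all angular harmonics up to degree $n$ at a cost $n^{O(n)}$. This is far below the scale $e^{n^2}$ set by the rotational damping of higher harmonics.

The outcome is the following contraction step, derived in Sections I–V of the Supplemental Material (SM).

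**Proposition 3.** *Assume (H). There is a constant $C_0$ and, for each $p\ge1$, an integer $n_p$ with the following property. Let $P_0$ be isotropic, with $0<\epsilon=\|P_0-P_f\|<1$ and*
$$n=\big\lfloor(\log(1/\epsilon))^{2/3}\big\rfloor\ge n_p,\qquad T=C_0/n.$$
*Then some protocol of the form (2) gives $\|P(T)-P_f\|\le e^{-n}\epsilon$. It differs from $(U_f,\lambda_f)$ only on a compact subset of $(0,T)$, and by at most $\epsilon^{3/10}$ in $C^p$.*

To enter this regime quickly we use strong controls (SM, Section VI).

**Proposition 4.** *Any isotropic probability density can be brought arbitrarily close to $P_f$ in $L^1$, in an arbitrarily short time. The protocol can be chosen equal to $(U_i,\lambda_i)$ near its beginning and to $(U_f,\lambda_f)$ near its end.*

Several ideas come from control theory. Neutralizing even-order terms goes back to Sussmann [15]. Higher-order expansions were used for partial differential equations by Coron and Crépeau [16]; see also [17]. Beauchard and Marbach [18] constructed a parabolic equation in which quadratic terms recover infinitely many directions lost at first order. The iteration on shrinking time intervals follows Lebeau and Robbiano [19]. Proposition 4 uses standard Lie saturation arguments [20,21] and Moser's construction [22]. The new ingredients are the third-order detection of the orientation (Lemma 1 of the SM) and the second-order cancellation (Lemma 3).

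*Connection time —* We now deduce the theorems.

To prove Theorem 2, apply Proposition 3 repeatedly, stopping if the error vanishes. Let $\ell_j$ be minus the logarithm of the error before step $j$. That step lasts $C_0/\lfloor\ell_j^{2/3}\rfloor$, and
$$\ell_{j+1}\ge\ell_j+\lfloor\ell_j^{2/3}\rfloor.$$
There are therefore $O(\ell^{1/3})$ steps with $\ell\le\ell_j<2\ell$, and together they last $O(\ell^{-1/3})$. Summing over $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ shows that the steps accumulate at a time $t_f=O(\ell_0^{-1/3})$.

Since $\ell_j\to\infty$, step $j$ can use a smoothness index $p_j\ge p$ with $p_j\to\infty$. The correction and all its derivatives then tend to zero as $t\uparrow t_f$. Its extension by zero is $C^\infty$ and satisfies the stated bound. By continuity, $P(t_f)=P_f$. ∎

In Theorem 1, isotropy is necessary because the heat semigroup on $S$ is injective. For sufficiency, first apply Proposition 4 within a time $t_f/3$. Then hold the controls at $(U_f,\lambda_f)$ for a time $t_f/3$. This evolution fixes $P_f$ and is bounded from $L^1$ to $L^2$, so the resulting $L^2$ error can be made as small as we wish. Theorem 2 removes it in the remaining time. ∎

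*Conclusions —* A potential and a uniform activity suffice to prepare exactly, in any given time, every steady state of an ABP that satisfies (H). Changes of stiffness, changes of trap shape and three-dimensional sedimentation are all covered. Compared with Ref. [5], the price is a richer family of intermediate potentials and a periodic box.

These are existence results. The thresholds $\epsilon_p$ are not estimated, and the protocols are not optimized for time or work. The proof does not cover the harmonic trap on the whole of $\mathbb R^d$, final traps that are nowhere quadratic, a strictly passive target, or interacting particles. The quadratic region is used only in Lemma 1, so extending that lemma to other Gevrey traps would extend both theorems.

---

# Supplemental Material

**Structure of the Supplemental Material:** Section I collects regularity estimates and defines the response functions. Section II shows that the third-order response controls the gradient of an observable. Section III reduces this information to a finite list of pulses. Section IV cancels their second-order effect. Sections V and VI derive Propositions 3 and 4.

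## I. Regularity and response functions

Let $\Gamma=(2\pi/b)\mathbb Z^d$ and $\langle f,g\rangle=\int_\Omega fg$. Set
$$F=\lambda_fe-\nabla U_f,\qquad L=\Delta+\Delta_S+F\cdot\nabla,\qquad X_K=e^{iK\cdot x}\,iK\cdot\nabla .$$
Constants depend only on the box and the target. In Sections IV and V they may also depend on the integers $M$ and $p$.

Let $f_{k,l}$ be the component of $f$ with wavevector $k\in\Gamma$ and spherical harmonic degree $l$. For $K\in\Gamma$ and $0\le r\le10$, define weighted norms in the manner of [23]:
$$\|f\|_{r,K}^2=\sum_{k,l}e^{2r(|k-K|^\delta+l)}\|f_{k,l}\|^2 .$$
Multiplication by a component of $e$ changes $l$ by one. Also, $|k|^\delta$ is subadditive and $\sum_k|k||\widehat U_f(k)|e^{10|k|^\delta}<\infty$. Multiplication by $F$ is therefore bounded in these norms, uniformly in $r$ and $K$. The energy estimate gives, for $0<t\le1$,
$$\|e^{tL}f\|_{r,K}\le C\|f\|_{r,K},\qquad\|e^{tL}f\|_{10,0}\le e^{C/t}\|f\|.\tag{S1}$$
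For the second bound, let $r$ grow linearly from $0$ to $10$ during the time $t$, and use
$$10t^{-1}(|k|^\delta+l)\le\tfrac12(|k|^2+l^2)+Ct^{-2}.$$
Both computations are justified by first truncating the weights. They apply equally to the adjoint of $L$, so $\|P_f\|_{10,0}<\infty$.

For $0<u\le\min(r,1)$, the definition of the norms gives
$$\begin{aligned}
\|Lf\|_{r-u,K}&\le C(|K|+u^{-1/\delta})^2\|f\|_{r,K},\\
\|X_{K'}f\|_{r-u,K+K'}&\le C|K'|(|K|+u^{-1/\delta})\|f\|_{r,K},\\
|\langle P_f,f\rangle|&\le Ce^{-|K|^\delta}\|f\|_{1,K}.
\end{aligned}\tag{S2}$$

Let $0<T\le1$, let $h$ be a real observable with $\|h\|=1$, and put $h_t=e^{(T-t)L}h$. For $j\le3$ and $K_i\in\Gamma$, the response functions are
$$R_j(K_1,\dots,K_j;\tau_1,\dots,\tau_{j-1},t)=\langle P_f,X_{K_1}e^{\tau_1L}X_{K_2}\cdots e^{\tau_{j-1}L}X_{K_j}h_t\rangle .$$
Suppose that $m,G\ge2$, that $|K_i|\le G$ for $i\ge2$, and that $0\le\tau_i\le1$ and $0\le t\le7T/8$. Take $a$ derivatives in the $\tau_i$ and $a'$ derivatives in $t$, with $a+a'\le m$. Apply (S1) and (S2), with $u=1/m$ for each $L$ and $u=1$ for each $X_K$. For some constant $C_1$ this gives
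$$|\partial_\tau^a\partial_t^{a'}R_j|\le e^{C/T}|K_1|G^4\,(mG)^{C_1a}\,m^{C_1a'}\,e^{-|K_1+\dots+K_j|^\delta}.\tag{S3}$$

We also use the Fursikov–Imanuvilov Carleman estimate [24], in its boundaryless form on the compact connected manifold $\Omega$. There are a smooth function $\psi>0$ on $\Omega$ and a constant $C$ with the following property. For $0<t_2-t_1\le1$, $\nu\ge C$ and $\theta=\nu(t_2-t_1)/[(t-t_1)(t_2-t)]$, every smooth $f$ satisfies
$$\int_{t_1}^{t_2}\!\!\int_\Omega e^{-2\theta\psi}\big(\theta^3|f|^2+\theta|\nabla f|^2\big)\le C\int_{t_1}^{t_2}\!\!\int_\Omega e^{-2\theta\psi}\Big(|(\partial_t+\Delta+\Delta_S)f|^2+\mathbf 1_{\omega\times S}\,\theta^3|f|^2\Big).$$
The vector $g=\nabla h_t$ solves $(\partial_t+L)g=(\nabla^2U_f)g$. Apply the estimate to its components on $(T/2,3T/4)$, and fix $\nu$ large enough to absorb the lower-order terms. The weight $\theta^3e^{-2\theta\psi}$ is bounded, and it exceeds $e^{-C/T}$ on the middle half of the interval. The energy estimate for $g$ then yields
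$$\|\nabla h_0\|\le e^{C/T}\sup_{T/2\le t\le3T/4}\|\nabla h_t\|_{L^2(\omega\times S)}.\tag{S4}$$

From now on, $n$ is large and $T=C_0/n$, where $C_0\ge1$ is fixed in Lemma 1. **The symbol $\mathfrak m$ denotes any factor bounded by $n^{Cn}$**, uniformly in $h$. It may change from line to line.

## II. Detecting the orientation

For $K_2,K_3\in\mathbb R^d$, define
$$\Theta_{m_1m_2}(x,t;K_2,K_3)=-e^{-i(K_2+K_3)\cdot x}\int_S\nabla\cdot\big(P_f\nabla L^{m_1}X_{K_2}L^{m_2}X_{K_3}h_t\big)\,de .$$
This is a polynomial in $(K_2,K_3)$ of degree at most $2(m_1+m_2)+5$, with coefficients periodic in $x$. For $K_i\in\Gamma$ and $k=K_1+K_2+K_3$, integration by parts gives
$$\partial_{\tau_1}^{m_1}\partial_{\tau_2}^{m_2}R_3\big|_{\tau=0}=\int_{\mathbb T}e^{ik\cdot x}\,\Theta_{m_1m_2}\,dx.\tag{S5}$$
Let $\mathcal E$ be the supremum of the moduli of the coefficients of $\Theta_{m_1m_2}$, over $x\in\mathbb T$, $t\in[T/2,3T/4]$ and $m_1+m_2\le2n+1$.

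**Lemma 1.** *If $C_0$ is large enough, then $\|\nabla h_0\|\le\mathfrak m\,\mathcal E+e^{-2n}$ for all large $n$.*

*Proof.* Fix $x\in\omega$ and $t\in[T/2,3T/4]$, and write nearby positions as $x+y$. We call a polynomial vector field $V(e)$ *detected* if
$$\Big|\int_SP_f\,V(e)\cdot\nabla h_t\,de\Big|\le\mathfrak m\,\mathcal E\qquad\text{at }y=0 .$$
All bounds below are uniform in $x$, $t$, the unit vectors involved and the degree $j\le n$.

*Step 1: extracting a symbol.* Take a coefficient of degree one or two in $K_2$. Up to a constant, this replaces $e^{-iK_2\cdot x}X_{K_2}$ by $Y=\nabla\phi\cdot\nabla$, where $\phi(y)$ is the corresponding monomial. By linearity, $\phi$ can be any polynomial of degree at most two with bounded coefficients. A binomial sum over $m_1+m_2=m$ then replaces $L^{m_1}YL^{m_2}$ by the iterated commutator $A=\operatorname{ad}_L^mY$, for any $m\le2n+1$.

Now set $K_3=r\xi$ with $|\xi|=1$, and write $\partial_\xi=\xi\cdot\nabla$. Suppose that near $y=0$
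$$e^{-ir\xi\cdot y}Ae^{ir\xi\cdot y}=(ir)^\nu A^\xi+\text{lower powers of }r .$$
The coefficient of $r^{\nu+3}$ gives
$$\Big|\int_SP_f\,A^\xi\,\partial_\xi h_t\,de\Big|\le\mathfrak m\,\mathcal E\qquad\text{at }y=0.\tag{S6}$$

*Step 2: low degrees.* Let $\zeta\perp\xi$ be a unit vector, and put $z=\xi\cdot e$ and $v=\zeta\cdot e$. The choice $A=\partial_\xi$ gives $A^\xi=1$, so constant fields are detected. The choice $A=\partial_\zeta$ gives $A^\xi=\partial_\zeta$. Finally, $\phi=(\xi\cdot y)(\zeta\cdot y)$ with $m=1$ gives $\nu=1$ and
$$A^\xi=4\partial_\zeta+\lambda_fv-\partial_\zeta U_f\qquad\text{at }y=0 .$$
Combining the three bounds shows that $v\xi$ is detected.

*Step 3: high degrees.* Write $L=L_0+L_1$, with
$$L_0=\Delta-\nabla U_f\cdot\nabla,\qquad L_1=\Delta_S+\lambda_fe\cdot\nabla .$$
By (H), the drift of $L_0$ is affine on $\omega$. Let $\mathcal W_0$ be the span of the affine vector fields in $y$ and the operators $\partial_y^\gamma$ with $|\gamma|=2$, all independent of $e$. Let $\mathcal W_m$ be spanned by $\mathcal W_0$ and the operators $Z\partial_y^\gamma$, where $\gamma\ne0$ and $Z$ is a differential operator on $S$ with
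$$\operatorname{ord}Z+2|\gamma|\le m+1 .$$

Since its drift is affine, commutation with $L_0$ preserves each $\mathcal W_m$. Commutation with $\Delta_S$ raises $\operatorname{ord}Z$ by at most one. Commutation with $e\cdot\nabla$ lowers $\operatorname{ord}Z$ by at least one and raises $|\gamma|$ by one, and it maps $\mathcal W_0$ into $\mathcal W_1$. Thus $\operatorname{ad}_{L_1}\mathcal W_m\subset\mathcal W_{m+1}$. For $Y=(By)\cdot\nabla$ with $B$ symmetric, it follows that
$$\operatorname{ad}_L^{2j+1}Y=\operatorname{ad}_{L_1}^{2j}(\lambda_f\,Be\cdot\nabla)\quad\text{modulo }\mathcal W_{2j}.$$

For $1\le j\le n$ we may therefore take $\nu=j+1$ and $A^\xi=\lambda_f^{j+1}q_j$. When $j=1$ there is also a bounded additive constant, which is harmless by Step 2. Here $q_j$ is the coefficient of $\kappa^j$ in
$$\operatorname{ad}_{\Delta_S+\kappa z}^{2j}(B\xi\cdot e).$$
The coefficient of $\kappa^a$ has order at most $2j-2a$, so $q_j$ is multiplication by a function on $S$.

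To compute it, count $\kappa$ as having order two and pass to principal symbols, replacing derivatives on $S$ by a momentum $\pi$. Commutators become Poisson brackets with $|\pi|^2+\kappa z$. Hence $q_j(e)$ is the $2j$-th time derivative at $s=0$ of $B\xi\cdot e(s)$, where $e(s)$ is the spherical pendulum with Hamiltonian $|\pi|^2+\xi\cdot e$, released from rest at $e$.

Put $w(s)=\xi\cdot e(s)-z$ and $v(s)=\zeta\cdot e(s)$. Conservation of energy gives $|\dot e|^2=-4w$, so $\ddot e=(2z+6w)e-2\xi$. Therefore
$$\ddot w=2(z^2-1)+8zw+6w^2,\qquad\ddot v=(2z+6w)v,$$
with $w(0)=\dot w(0)=\dot v(0)=0$. By induction,
$$w^{(2j+2)}(0)=(z^2-1)f_j(z),\qquad v^{(2j)}(0)=v\,g_j(z),$$
where each of $f_j$ and $g_j$ has the form
$$\sum_ac_a\,z^{j-2a}(z^2-1)^a,\qquad c_a\ge0,\quad c_0\ge1 .$$
Choose $B=\xi\otimes\xi$ or $B=\xi\otimes\zeta+\zeta\otimes\xi$. By (S6) and Step 2, the fields $(z^2-1)f_j\,\xi$ for $0\le j<n$, and $vg_j\,\xi$ for $0\le j\le n$, are detected.

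The signs of the $c_a$ make these families well conditioned. The leading coefficient is $\sum c_a\ge1$, and the coefficient of $z^{j-2a}$ has modulus at most $n^a$ times it. By induction on $j$, the monomial $z^j$ is a combination of $f_0,\dots,f_j$ whose coefficients have total modulus at most $(2n)^j$. The same holds for $g_0,\dots,g_j$. Thus the fields
$$(z^2-1)z^j\xi\quad(j<n),\qquad vz^j\xi\quad(j\le n)\tag{S7}$$
are detected.

*Step 4: all components.* The average of $(1-z^2)z\xi$ over $\xi\in S$ is a positive multiple of $e$. The fields $v\xi$ span the traceless linear fields. Hence all linear fields with bounded coefficients are detected, including $z\xi$. Together with (S7), this detects
$$(\xi\cdot e)^j\xi\quad\text{and}\quad(c\cdot e)(\xi\cdot e)^{j-1}\xi\qquad(1\le j\le n,\ |\xi|,|c|\le1).$$

The coefficients of a polynomial of degree $O(n)$ are bounded by $C^n$ times its supremum on the unit ball. We may therefore differentiate the first field with respect to $\xi$ in the direction $c$. Subtracting $j$ times the second field leaves $(\xi\cdot e)^jc$. Taking coefficients in $\xi$ detects $e^\gamma c$ for all $|\gamma|\le n$. Normalized spherical harmonics of degree at most $n$ have coefficients bounded by $C^n$. So the part of $P_f\nabla h_t$ of angular degree at most $n$ is bounded by $\mathfrak m\mathcal E$ on $\omega\times S$.

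For the remaining part, split both $P_f$ and $\nabla h_t$ at degree $n/2$. By (S1), the part of their product of degree above $n$ has $L^2$ norm at most $e^{C/T-3n}$. Since $P_f$ is bounded below, (S4) gives
$$\|\nabla h_0\|\le\mathfrak m\,\mathcal E+e^{Cn/C_0-3n},$$
with $C$ independent of $C_0$. Take $C_0\ge C$. ∎

## III. Choice of the pulses

Set $N=n^{2/\delta}$, so that $e^{-N^\delta}=e^{-n^2}$. A *triad* is an argument $\mathbf a=(K_1,K_2,K_3;\tau_1,\tau_2,t)$ of $R_3$. Consider a list of wavevectors, some of them grouped in triads. We call it *nonresonant* if every signed sum of one, two or three members, with repetitions allowed, has modulus greater than $N$. The only exceptions permitted are $K-K$ for a single member, and $\pm(K_1+K_2+K_3)$ for a triad.

**Lemma 2.** *There is a family of at most $n^C$ triads, independent of $h$, with nonresonant wavevectors and with*
$$|K_i|\le n^C,\qquad n^{-C}\le\tau_i\le T/8,\qquad T/2\le t\le13T/16,$$
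*such that $\mathcal E\le\mathfrak m\,\big(\max_{\mathbf a}|R_3(\mathbf a)|+e^{-n^2}\big)$.*

*Proof.* Let $G=n^{C_2}\ge N$, with $C_2$ to be chosen, and put
$$\vartheta_0=n^{-2C_1-2},\qquad\vartheta=(nG)^{-2C_1-2}.$$
Cover $[T/2,3T/4]$ by consecutive intervals $[t_0,t_0+\vartheta_0]$. For each interval and each $k\in\Gamma$ with $|k|\le N$, set $K_1=k-K_2-K_3$ and consider the box
$$(K_2,K_3,\tau_1,\tau_2,t)\in[-G,G]^{2d}\times[0,\vartheta]^2\times[t_0,t_0+\vartheta_0].$$
Let $\mathcal P$ be the Taylor polynomial of $R_3$ of degree $n^2-1$ in $(\tau_1,\tau_2,t)$ at $(0,0,t_0)$. By (S5), it extends to a polynomial of degree $O(n^2)$ in all the variables of the box. At lattice wavevectors, (S3) with $m=n^2$ gives $|R_3-\mathcal P|\le\mathfrak me^{-n^2}$.

Divide each side of the box into $Cn^4$ equal parts. By Markov's inequality for derivatives of polynomials, the supremum of $|\mathcal P|$ is at most twice its maximum over any set that meets every cell. The total number $J$ of cells in all the boxes is bounded by a power of $n$ that does not depend on $C_2$.

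We choose one triad per cell, one after another. The times are taken at the center of the cell, and $K_2,K_3\in\Gamma$ are chosen to preserve nonresonance. Every relation to be avoided has the form
$$|u_2K_2+u_3K_3+K'|\le N,$$
where $K'$ is already fixed and the integers $u_2,u_3$ are not both zero. Indeed, they both vanish only if the three new vectors have the same net coefficient. In that case the sum is a permitted exception or reduces to earlier vectors. There are $O(J^2)$ relations, and each excludes a fraction $O(Nn^4/G)$ of the lattice points of the cell. A choice is therefore possible if $C_2$ is large.

Write $\Xi=\max_{\mathbf a}|R_3(\mathbf a)|+e^{-n^2}$. Then $|\mathcal P|\le\mathfrak m\Xi$ on every box. By Markov's inequality again, taking at most $2n+1$ derivatives in $\tau$ costs a factor
$$(Cn^4/\vartheta)^{2n+1}\le\mathfrak m.$$
At $\tau=0$, these derivatives differ from those of $R_3$ by a Taylor remainder in $t$ of order at least $n^2-2n-1$. By (S3), that remainder is at most $\mathfrak me^{-n^2}$.

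By (S5), for lattice points $(K_2,K_3)$ of the cube, the Fourier coefficients of $\Theta_{m_1m_2}$ with $|k|\le N$ are thus bounded by $\mathfrak m\Xi$. Those with $|k|>N$ have total modulus at most $\mathfrak me^{-n^2}$, again by (S3). Hence $|\Theta_{m_1m_2}|\le\mathfrak m\Xi$ at these lattice points. Lagrange interpolation on $O(n)$ consecutive lattice points in each coordinate bounds the coefficients by $\mathfrak m\Xi$. ∎

Now let $P_0$ be isotropic, and put $q=P_0-P_f$ and $\epsilon=\|q\|$. Since $\int_{\mathbb T}q\,dx=0$, Poincaré's inequality gives $|\langle q,h_0\rangle|\le C\epsilon\|\nabla h_0\|$. By Lemmas 1 and 2 and homogeneity, every real $h$ satisfies
$$|\langle q,h_0\rangle|\le\mathfrak m\epsilon\max_{\mathbf a}|R_3(\mathbf a)|+e^{-3n/2}\epsilon\|h\| .$$
The Hahn–Banach theorem provides numbers $c_{\mathbf a}\in\mathbb C$, independent of $h$, such that
$$\sum_{\mathbf a}|c_{\mathbf a}|\le\mathfrak m\epsilon,\qquad\Big|\langle q,h_0\rangle+2\operatorname{Re}\sum_{\mathbf a}c_{\mathbf a}R_3(\mathbf a)\Big|\le e^{-3n/2}\epsilon\|h\| .\tag{S8}$$

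## IV. Cancellation of the second order

### A. A finite-dimensional statement

Fix an integer $M\ge2$. Let $\mathcal V$ be the finite-dimensional space of real polynomials
$$\Pi(K,\tau,t)=\sum_{m=0}^M\tau^m\Pi_m(K,t)$$
with the following structure. Each $\Pi_m$ has degree at most $M$ in $t$, and is even of degree at most $m+3$ in $K\in\mathbb R^d$. Moreover
$$\Pi_0=A_t(K),\qquad\Pi_1=|K|^2B_t(K)+C_t(K),$$
for quadratic forms $A_t,B_t,C_t$. For real $\alpha,\beta\in C_c^\infty(0,1)$ and $K\ne0$, define linear functionals on $\mathcal V$ by
$$Q_{K,\alpha}(\Pi)=\iint_{s<t}\alpha(s)\alpha(t)\,e^{-|K|^2(t-s)}\,\Pi(K,t-s,t)\,ds\,dt,$$
$$\Lambda_\beta(\Pi)=\int\beta(t)\operatorname{tr}(2A_t+B_t)\,dt .$$

**Lemma 3.** *Every linear functional on $\mathcal V$ is a finite combination of these functionals with nonnegative coefficients.*

*Proof.* Otherwise the convex cone they generate lies in a half-space, and some $\Pi\neq0$ makes them all nonnegative. Since $\beta$ can have either sign, $\operatorname{tr}(2A_t+B_t)=0$.

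Fix $t_0\in(0,1)$, a unit vector $\xi$ and a real $\gamma\in C_c^\infty(\mathbb R)$. Take $K=r\xi$ and $\alpha(t)=r\gamma(r^2(t-t_0))$, and let $r\to\infty$. For $m\ge2$, the degree of $\Pi_m$ in $K$ is even and at most $m+3$, hence at most $2m$. These terms contribute $O(r^{-2})$, as does $C_t$. In the limit,
$$\iint_{s<t}\gamma(s)\gamma(t)\,e^{-(t-s)}\big[A_{t_0}(\xi)+(t-s)B_{t_0}(\xi)\big]\,ds\,dt\ge0 .$$
A narrow $\gamma$ gives $A_{t_0}(\xi)\ge0$. A wide $\gamma$ gives $A_{t_0}(\xi)+B_{t_0}(\xi)\ge0$. But $\operatorname{tr}(A_{t_0}+B_{t_0})=-\operatorname{tr}A_{t_0}$, so $A_{t_0}=0$.

For each $K\neq0$, the continuous kernel
$$e^{-|K|^2|t-s|}\,\Pi\big(K,|t-s|,\max(s,t)\big)$$
on $(0,1)^2$ is therefore positive semidefinite with zero diagonal. It must vanish, so $\Pi=0$, a contradiction. ∎

By Lemma 3, zero is interior to the convex hull of finitely many functionals $Q_{\bar K_j,\alpha_j}$ and $\Lambda_{\beta_j}$. This remains true, uniformly, when each $\bar K_j$ is moved by at most some $r_0>0$.

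### B. Compensated pulses

Let $\rho$ be large and $\sigma=\rho^{-2}$. For a starting time $t_0$ with $0\le t_0\le7T/8-\sigma$, write
$$\alpha^\sigma(t)=\sigma^{-1}\alpha\big((t-t_0)/\sigma\big).$$
With $D=2\nabla+F$, we have $e^{-iK\cdot x}Le^{iK\cdot x}=L+iK\cdot D-|K|^2$. Hence
$$\partial_\tau^m\big[e^{|K|^2\tau}R_2(-K,K;\tau,t)\big]=e^{|K|^2\tau}\big\langle P_f,X_{-K}e^{\tau L}e^{iK\cdot x}(L+iK\cdot D)^m\,iK\cdot\nabla h_t\big\rangle .$$
For $|K|\le C\rho$, $\tau\le\sigma$ and $m\le M+1$, this expression and its first $M+1$ derivatives in $t$ are $O(\mathfrak m\rho^{m+3})$, by (S1) and (S2). Its real part at $\tau=0$ is
$$H_m(K,t)=\operatorname{Re}\big\langle P_f,(|K|^2-iK\cdot\nabla)(L+iK\cdot D)^m\,iK\cdot\nabla h_t\big\rangle .$$
This is an even polynomial in $K$ of degree at most $m+3$. In particular,
$$H_0=\langle P_f,(K\cdot\nabla)^2h_t\rangle,$$
$$H_1=-|K|^2\langle P_f,(K\cdot D)(K\cdot\nabla)h_t\rangle+\langle P_f,(K\cdot\nabla)L(K\cdot\nabla)h_t\rangle .$$
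The polynomial
$$\Pi^h(K,\tau,t)=\sum_{m,m'\le M}\frac{(\sigma\tau)^m(\sigma t)^{m'}}{m!\,m'!}\,\partial_t^{m'}H_m(\rho K,t_0)$$
thus belongs to $\mathcal V$. Taylor's formula and the identity $2\Delta-D\cdot\nabla=-F\cdot\nabla$ give
$$\begin{aligned}
\iint_{s<t}\alpha^\sigma(s)\alpha^\sigma(t)\operatorname{Re}R_2(-K,K;t-s,t)\,ds\,dt&=Q_{K/\rho,\alpha}(\Pi^h)+O(\mathfrak m\rho^{2-M}),\\
-\rho^2\int\beta^\sigma(t)\,\langle P_f,F\cdot\nabla h_t\rangle\,dt&=\Lambda_\beta(\Pi^h)+O(\mathfrak m\rho^{2-M}).
\end{aligned}\tag{S9}$$

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Let $K\in\Gamma$ with $0<|K|\le\rho$. Choose any auxiliary wavevectors $K^{(j)}\in\Gamma$ with $|K^{(j)}-\rho\bar K_j|\le r_0\rho$. The functional $Q_{K/\rho,\chi}$ is uniformly bounded. By part A, there are bounded numbers $w_j\ge0$ and a bounded combination $\beta$ of the $\beta_j$ such that
$$Q_{K/\rho,\chi}+\sum_jw_j\,Q_{K^{(j)}/\rho,\alpha_j}+\Lambda_\beta=0\quad\text{on }\mathcal V.$$
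These choices do not depend on $h$. The *compensated pulse* with wavevector $K$, phase $\varphi$, starting time $t_0$ and amplitude $a$ is
$$\Phi=2a\,\chi^\sigma(t)\cos(K\cdot x+\varphi)+2a\sum_j\sqrt{w_j}\,\alpha_j^\sigma(t)\cos(K^{(j)}\cdot x),$$
$$\mu=-2a^2\rho^2\beta^\sigma(t).$$
By (S9), the second-order terms pairing each wave with its own conjugate, added to the term linear in $\mu$, amount to
$$O(\mathfrak m\,a^2\rho^{2-M}).\tag{S10}$$

## V. Derivation of Proposition 3

Take $\epsilon$ and $n$ as in the proposition, and set
$$\eta=\frac1{100(p+1)},\qquad\rho=\epsilon^{-\eta},\qquad M=2+\frac1\eta .$$
Since $\log(1/\epsilon)\sim n^{3/2}$, we have $\mathfrak m\le\epsilon^{-o(1)}$, while $e^{-n^2}$ is smaller than every power of $\epsilon$.

For each triad $\mathbf a$ of Lemma 2, take three compensated pulses of amplitude $|c_{\mathbf a}|^{1/3}$, with $c_{\mathbf a}$ from (S8). Their wavevectors are $K_1,K_2,K_3$, their starting times are $t-\tau_2-\tau_1,\ t-\tau_2,\ t$, and their phases are $\arg c_{\mathbf a},\,0,\,0$.

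Choose the auxiliary wavevectors one after another so that the whole list remains nonresonant. This is possible because at most $n^C$ lattice points are excluded at each stage, out of at least $\rho^d/C$ available ones.

Let $\Phi$ and $\mu$ be the sums over all pulses. They are supported in $[T/4,7T/8]$, and for large $n$
$$\|\Phi\|_{C^p}\le\mathfrak m\epsilon^{1/3}\rho^{2p+2}\le\epsilon^{0.31},\qquad\|\mu\|_{C^p}\le\mathfrak m\epsilon^{2/3}\rho^{2p+4}\le\epsilon^{0.62}.$$
The protocol (2) therefore has the required size, and $\lambda>0$.

Its generator is $L+V(t)$, where $V=(\nabla\Phi+\mu F)\cdot\nabla$. Duhamel's formula gives
$$\langle P(T),h\rangle=\langle P_0,h_0\rangle+\sum_{j\ge1}\int_{0<t_1<\dots<t_j<T}\big\langle P_0,e^{t_1L}V(t_1)e^{(t_2-t_1)L}\cdots V(t_j)h_{t_j}\big\rangle .$$
Since $\|\nabla e^{tL}f\|\le Ct^{-1/2}\|f\|$ for $t\le1$, each factor $V$ contributes at most a constant times the supremum of its drift. The series converges geometrically.

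Write $P_0=P_f+q$. The terms containing $q$ and at least one $V$ sum to $O(\epsilon^{1.3})$. In the terms containing $P_f$, the factor $e^{t_1L}$ drops out by stationarity. Give $\Phi$ degree one and $\mu$ degree two. The terms of degree at least four sum to $O(\epsilon^{1.2})$. Expanding the terms of degree one to three in plane waves leaves three kinds.

1. **Total wavevector of modulus greater than $N$.** By (S1) and (S2), these sum to $O(\mathfrak m\rho^Ce^{-n^2})=O(\epsilon^2)$. They include all terms of degree one and all terms with one $\Phi$ and one $\mu$. For the latter, $F\cdot\nabla$ is estimated like $X_{K'}$, with no shift of the weight.

2. **Pairs $(K,-K)$ from a single wave, and the term linear in $\mu$.** By (S10), these sum to $O(\mathfrak m\epsilon^{2/3}\rho^{2-M})=O(\epsilon^{3/2})$.

3. **Triples $\pm(K_1,K_2,K_3)$ from one triad.** Since $\sigma\ll\tau_1,\tau_2$, the three pulses are disjoint and only one time ordering contributes. By (S3), these terms sum to $2\operatorname{Re}\sum_{\mathbf a}c_{\mathbf a}R_3(\mathbf a)+O(\mathfrak m\epsilon\sigma)$.

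By nonresonance there are no others. Using (S8) and $\sigma=\epsilon^{2\eta}$, we obtain for every real $h$ of norm one
$$|\langle P(T)-P_f,h\rangle|\le e^{-3n/2}\epsilon+O(\epsilon^{1+\eta}).$$
The right-hand side is at most $e^{-n}\epsilon$ for large $n$. ∎

## VI. Derivation of Proposition 4

Consider the propagators of (1) under piecewise constant controls with $\lambda\ge0$. Let $\mathcal S$ be the set of their strong limits on $L^1(\Omega)$, along sequences whose durations tend to zero. Propagators are contractions and $L^1$ is separable, so $\mathcal S$ is closed under products and strong limits.

Consider smooth fields $V(x,e)\in\mathbb R^d$, which move $x$ at fixed $e$. Let $\mathcal C$ be the set of fields whose flow, acting on densities, belongs to $\mathcal S$ at every positive time. Put $\mathfrak L=\mathcal C\cap(-\mathcal C)$.

Convergence of diffeomorphisms in $C^1$ implies strong convergence of their actions on $L^1$. The product and commutator formulas for flows then show that $\mathcal C$ is a convex cone and $\mathfrak L$ is a Lie algebra, both closed in $C^\infty$. By conjugation, $\mathcal C$ is invariant under push-forward by flows of $\mathfrak L$. We claim that $\mathfrak L$ contains every smooth field.

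Apply $U=-\phi/s$ and $\lambda=c/s$, with $c\ge0$, for a time $s\to0$. For smooth data, Duhamel's formula shows that diffusion contributes $O(s)$. Hence $\nabla\phi\in\mathfrak L$ and $e\in\mathcal C$. In the complexification of $\mathfrak L$,
$$[X_K,X_{K'}]=-(K\cdot K')\,e^{i(K+K')\cdot x}\,i(K'-K)\cdot\nabla .$$
Varying $K$ at fixed $K+K'$ gives every Fourier mode in every direction. So $\mathfrak L$ contains all fields independent of $e$.

The constraint $\lambda\ge0$ is overcome as follows. Let $R$ be a matrix with $\det R>0$. Pushing $e$ forward by flows that are linear near $x=0$ gives a field $R(x)e\in\mathcal C$ with $R(0)=R$. Push it forward again by
$$g(x)=(\gamma_s(x_1),\dots,\gamma_s(x_d)),$$
where $\gamma_s$ is the time-$s$ flow of $\sin(2\pi u/b)\,\partial_u$ on the circle. Averaging over translations shows that
$$\Big[\int_{\mathbb T}\det(Dg)\,Dg\;R(x)\,dx\Big]e\in\mathcal C .$$
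The matrix $\det(Dg)\,Dg$ is diagonal, with positive diagonal entries of equal integral. As $s\to\infty$, $\gamma_s'$ tends to zero uniformly away from the origin, while $\int\gamma_s'=b$ and $\int(\gamma_s')^2\ge b$. The normalized diagonal entries therefore tend to the Dirac mass at $0$, and $Re\in\mathcal C$. Since $d\ge2$, every matrix of rank one is a limit of such $R$. Thus $e_a\partial_c\in\mathfrak L$ for all indices $a,c$.

Suppose that $f(e)\partial_c\in\mathfrak L$ for all $c$. Brackets with fields independent of $e$ give $f(e)e^{ik\cdot x}\partial_c$ for all $k\ne0$. Moreover,
$$[f\,e^{ik\cdot x}\partial_c,\;e_a\,e^{-ik\cdot x}\partial_c]=-2ik_c\,f\,e_a\,\partial_c .$$
By induction, $\mathfrak L$ contains all fields that are polynomial in $e$ and trigonometric in $x$. These are dense, which proves the claim.

By approximation in $L^1$, we may assume that $P_0$ is smooth, positive and isotropic. Then $P_0-P_f$ has zero mean in $x$ for each $e$, and we can define
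$$P_s=(1-s)P_0+sP_f,\qquad V_s=\frac{\nabla\Delta^{-1}(P_0-P_f)}{P_s},\qquad0\le s\le1 .$$
These satisfy $\partial_sP_s+\nabla\cdot(V_sP_s)=0$. Approximating $V_s$ by fields that are piecewise constant in $s$ shows that an element of $\mathcal S$ maps $P_0$ to $P_f$.

Thus piecewise constant controls of arbitrarily short duration bring $P_0$ arbitrarily close to $P_f$. Finally, smooth their jumps and impose the prescribed values at the two ends, keeping $\lambda\ge0$. This changes the drift by a bounded amount on a set of times of arbitrarily small measure. By Duhamel's formula and the bound $\|e^{t(\Delta+\Delta_S)}\nabla\|_{L^1\to L^1}\le Ct^{-1/2}$, the final state changes arbitrarily little. ∎
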